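\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\lev}[2]{[\![#1]\!]_{#2}}
\date{}

\begin{document}

\begin{flushleft}
{\Large\textbf{Linear Orientation Tuning at Every Coupling Strength in Locally Tree-Like Networks of Noisy Spiking Neurons with Small Synapses and Weakly Tuned Input}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Orientation selectivity varies widely among neurons of the primary visual cortex. Sadeh and Rotter attributed this to linear mixing of randomly tuned inputs by the recurrent network. They predicted a Rice distribution of tuning amplitudes, provided that the linearized dynamics is stable. We prove a corrected form of this prediction for sparse spiking networks, without any assumption of stability.

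Our neurons evolve in discrete time, receive Gaussian noise, and forget their initial state uniformly in their input. Leaky integrate-and-fire neurons qualify if their potential is bounded below and their refractory period has a geometric tail. The network must be locally tree-like over the observation time, as Erd\H{o}s--R\'enyi and distance-dependent networks of fixed in-degree are in the limit of large size. The coupling strength, defined as the root sum of squares of the incoming weights, is arbitrary. Individual weights must lie below a threshold that depends on it, on the neuron and on the noise.

We show that the squared responses of a neuron to all other neurons have a sum that decays exponentially in time and in synaptic distance, and that firing rates are reproducible across trials. For weakly tuned input, tuning curves are close to cosines with Rice-distributed amplitudes, with an error that does not grow with the observation time. In homogeneous networks whose gain settles to a limit, the product of gain and coupling strength is always strictly less than one.

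\section*{Introduction}

Some neurons in the primary visual cortex are sharply tuned to the orientation of a stimulus, and others are hardly tuned at all \cite{Ringach,Niell}. In mice, selectivity is present before recurrent connections become specific to orientation \cite{Ko}. This has made randomly wired networks a standard model of its origin \cite{Hansel,SCR}.

Sadeh and Rotter \cite{SR} asked what distribution of selectivity such a network produces. They linearized the firing rates about a baseline state and kept the first recurrent term. Each neuron then adds a random sum of presynaptic tuning vectors to its own input, and the length of the result follows a Rice distribution. This matched simulations of spiking neurons for several topologies, as long as the linearized dynamics was stable. It also survived a large increase of recurrent coupling, because the gain of the neurons dropped. Their observation suggests a general question. Does a spiking network always lower its gain enough for the linear theory to hold?

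A linear network with gain $\zeta$ and coupling strength $\gamma$ has no such protection. The variance of its responses is a geometric series in $\gamma^2\zeta^2$, which diverges at $\gamma|\zeta|=1$. Ostojic \cite{Ostojic} argued that sparse networks of integrate-and-fire neurons cross this point and enter a second asynchronous state. This has been disputed \cite{Engelken}. Approximate and numerical treatments show a sharp transition for perfect integrators and a smoothed one for leaky neurons \cite{Wieland}. Exact analysis is difficult because the gain depends on the colored noise that the network itself generates \cite{Meegen}.

The rigorous stability criteria for large spiking networks that we know of restrict the sum of the absolute weights \cite{BM,GL}. At fixed coupling strength, this sum grows like the square root of the in-degree. Ergodicity at arbitrary weights is known for finite noisy networks, with bounds that depend on their size \cite{Cessac}. The closest ideas come from the physics of asymmetric spin systems. Mean-field arguments indicate that noise prevents frozen order there, because a critical response would produce unbounded slow fluctuations \cite{HGS,CS}. For Ising units without memory on sparse directed graphs, a convexity argument is available \cite{Hatchett}. Recent mean-field and cavity calculations describe chaotic rate networks by an effective linear network \cite{ShenHu,Clark}.

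Here we answer the question for noisy neurons that forget their initial state, in discrete time, on locally tree-like networks with small individual synapses. We work at finite in-degree and make no Poisson or Gaussian approximation of the recurrent input. The activity need not be stationary or homogeneous. Theorem~\ref{T1} establishes stability of the response at every coupling strength, and Theorem~\ref{T2} shows that measured rates are reproducible. Theorems~\ref{T3} and~\ref{T4} give the distribution of selectivity for weakly tuned input.

\section*{Methods}

\subsection*{Network Model}

Time is discrete, $t=0,1,2,\dots$. Neuron $i$ has a state $Z_i(t)$ in a standard Borel space and an output $x_i(t)=x(Z_i(t))\in\{0,1\}$. For $t\ge1$ its state is drawn, independently for each neuron, from a fixed Markov kernel whose arguments are $Z_i(t-1)$ and the input
\begin{equation}\label{model}
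I_i(t)+\sum_j W_{ij}\,x_j(t-1)+\sigma\xi_i(t).
\end{equation}
Here $\sigma>0$, and the $\xi_i(t)$ are independent standard normal variables. The initial states and the external inputs $I_i$ may be random. The pairs $(Z_i(0),I_i(\cdot))$ are independent across neurons and independent of the randomness in the updates. A derivative with respect to an input always refers to a deterministic shift of that input.

Let $P_a$ be the transition operator of a single neuron with input $a+\sigma\xi$, and write $\osc\varphi=\sup\varphi-\inf\varphi$. We call the neuron \emph{forgetful} if for each $\sigma>0$ there are $B\ge1$ and $b>0$ such that
\begin{equation}\label{forget}
\osc(P_{a_1}\cdots P_{a_n}\varphi)\le Be^{-bn}\osc\varphi
\end{equation}
for all $n$, all real $a_1,\dots,a_n$ and all bounded measurable $\varphi$. This is a property of an isolated neuron, and we assume it throughout.

Our main example is the leaky integrate-and-fire (LIF) neuron. An active neuron has a potential $V\in[V_{\min},V_{\rm th})$. It updates $V$ to $\max(\lambda V+\text{input},V_{\min})$, where $0\le\lambda\le1$. On reaching $V_{\rm th}$ it instead passes through $\ell\ge2$ refractory states, one per step, and ignores its input. The output is $1$ in the first refractory state only. The last one is left with probability $\alpha\in(0,1)$ per step, for an active reset potential. The floor $V_{\min}$ may be arbitrarily low, and $\alpha$ may be arbitrarily close to one.

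\begin{lemma}\label{L1}
This LIF neuron is forgetful.
\end{lemma}

\begin{proof}
We couple two copies that receive the same sequence $(a_n)$.

If both are active, the two values of $\lambda V+\text{input}$ are normal with variance $\sigma^2$, and their means differ by at most $V_{\rm th}-V_{\min}$. They can be made equal with a probability bounded below independently of $a_n$.

If both are refractory, then with probability at least $(1-\alpha)^{2\ell}$ both are in the last refractory state after $\ell$ steps.

Otherwise, run the copies independently. Within $\ell-1$ steps either both are refractory, or one is in the last refractory state while the other is active. In the latter case the first copy stays or leaves independently of whether the second fires. With probability at least $\min(\alpha,1-\alpha)$, the next step thus leads to one of the two previous cases.

The copies therefore merge within $2\ell$ steps with a probability bounded below uniformly in the states and inputs. Iteration gives \eqref{forget}.
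\end{proof}

A longer transmission delay is included by storing the spikes in transit in the state. This only postpones the merging by a fixed number of steps.

\subsection*{Network Topology}

A \emph{tree network} is a finite or infinite rooted tree with root $o$, in which the presynaptic neurons of each neuron are its finitely many children. In a general network, suppose that every neuron has at most one directed walk of length at most $T$ to $o$. Then $o$ behaves up to time $T$ exactly like the root of a tree network. This is the usual setting of sparse network theory \cite{DGZ}, and we return to random networks in Theorem~\ref{T4}.

The weights are subject to two conditions only:
\begin{equation}\label{weights}
\sum_jW_{ij}^2\le G^2,\qquad |W_{ij}|\le\delta .
\end{equation}
The bound $G>0$ on the coupling strength is arbitrary, and $\delta$ will be small. Dale's law and any ratio of inhibition to excitation are allowed. Constants $C$ may change from line to line. They depend only on the neuron model, $\sigma$, $G$ and any indicated subscript.

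Let $w_c$ be the weight from $c$ to its parent, and let $L_n(v)$ be the set of descendants of $v$ at distance $n$. For $j\in L_n(v)$, with path $v=v_0,v_1,\dots,v_n=j$, put $w_{vj}=w_{v_1}\cdots w_{v_n}$. Then $\sum_{j\in L_n(v)}w_{vj}^2\le G^{2n}$.

\subsection*{Gain of a Single Neuron}

Any function of finitely many outputs of a neuron is a unique multilinear polynomial $F=\sum_SF_Sx^S$, where $x^S=\prod_{t\in S}x(t)$. For $0\le\eta\le b/4$ we use the seminorm
\[
\|F\|=\sum_{S\ne\emptyset}|F_S|\,2^{|S|-1}e^{-\eta\min S},
\]
which ignores constants. Let $\Pi F$ be the part of degree one. We identify a linear polynomial $f=\sum_tf(t)x(t)$ with its row vector of coefficients. Thus $x(t)$ is the unit vector $e_t$, and $\|f\|=\sum_t|f(t)|e^{-\eta t}$. We write $|f|$ for the Euclidean norm.

An \emph{environment} is a possibly random pair $(z,a)$, independent of the neuron's own randomness. It consists of an initial state and an input sequence, to which the noise $\sigma\xi$ is added. In a given environment define
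\[
(DF)(k)=\frac{\partial\,\E F(x)}{\partial a(k+1)},\qquad A(t,k)=\frac{\partial\,\E x(t)}{\partial a(k+1)} .
\]
The \emph{gain matrix} $A$ vanishes unless $k<t$, and $Df=fA$ for linear $f$. For a weight $w$ and a binary sequence $y$, let $(\Gamma F)(y)$ be the value of $\E F(x)$ when $a(u)$ is replaced by $a(u)+wy(u-1)$. The operator $\Gamma$ carries an observable back across one synapse.

\begin{lemma}\label{L2}
There are $\kappa,\delta_1>0$, depending only on the neuron and $\sigma$, such that the following holds for every environment, every $|w|\le\delta_1$ and every $\eta\in[0,b/4]$.
\begin{enumerate}
\item[(i)] $|A(t,k)|\le\kappa e^{-b(t-k)}$. Replacing the initial state changes $A(t,k)$ by at most $\kappa e^{-bt}$, and $\E F(x)$ by at most $B\|F\|$.
\item[(ii)] $\|\Gamma F\|\le\kappa|w|\,\|F\|$, \ $\|(1-\Pi)\Gamma F\|\le\kappa w^2\|F\|$, \ and $\|DF\|\le\kappa\|F\|$.
\item[(iii)] Let $A'$ be the gain matrix for the input $a(u)+wy(u-1)$, where $y$ is any independent random binary sequence. Then $\|\Gamma f-wfA'\|\le\kappa w^2\|f\|$ for linear $f$.
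\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, it suffices to treat deterministic $z$, $a$ and $y$.

(i) The operator $P_a$ depends on $a$ through a Gaussian density, and $P_a1=1$. Hence $\|\partial_a^pP_a\varphi\|_\infty\le C\osc\varphi$ for $p=1,2$. Write $\partial_u=\partial/\partial a(u)$. Differentiating $\E x(t)=(P_{a(1)}\cdots P_{a(t)}x)(z)$ and using \eqref{forget} gives, for $u,u'\le t$,
\begin{equation}\label{der}
|\partial_u\E x(t)|\le Ce^{-b(t-u)},\qquad
|\partial_u\partial_{u'}\E x(t)|\le Ce^{-b(t-\min(u,u'))}.
\end{equation}
Applying \eqref{forget} also to the first $u-1$ factors bounds the oscillation of $\partial_u\E x(t)$ in $z$ by $Ce^{-bt}$. Likewise, the oscillation of $\E x^S$ in $z$ is at most $Be^{-b\min S}\le B\|x^S\|$.

(ii) It suffices to take $F=x^S$. Let $t=\max S$. Let $M_u$ be multiplication by $x$ if $u\in S$, and the identity otherwise. Then
\[
\Gamma x^S=(M_0K_1M_1\cdots K_tM_t1)(z),\qquad K_u=P_{a(u)}+y(u-1)\Delta_u ,
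\]
where $\Delta_u=P_{a(u)+w}-P_{a(u)}$ satisfies $\|\Delta_u\varphi\|_\infty\le C|w|\osc\varphi$. For $U\subset\{0,\dots,t-1\}$, the coefficient $c_U$ of $y^U$ is obtained by replacing $K_{k+1}$ with $\Delta_{k+1}$ if $k\in U$, and with $P_{a(k+1)}$ otherwise.

Let $\varphi_k$ be the function given by the part of this product that starts at $M_k$. For $k\in U$, let $k^+$ be the smallest element of $S\cup U$ greater than $k$. If $k\notin U$, then $\|\varphi_k\|_\infty\le\|\varphi_{k+1}\|_\infty$. If $k\in U$, then only $k^+-k-1$ transition operators separate $\Delta_{k+1}$ from $\varphi_{k^+}$. In that case $\|\varphi_k\|_\infty\le C|w|e^{-b(k^+-k)}\|\varphi_{k^+}\|_\infty$. Therefore
\[
|c_U|\le\prod_{k\in U}C|w|e^{-b(k^+-k)} .
\]
Following $k\mapsto k^+$ from $\min U$ until it reaches $S$ shows that $\min U\ge\min S-\sum_{k\in U}(k^+-k)$.

Write $S=\{s_1<s_2<\cdots\}$. A set $U$ of size $p$ is determined by its ordered list of gaps $k^+-k$, together with the numbers of its elements in the $|S|$ intervals $[0,s_1),[s_1,s_2),\dots$. These numbers can be chosen in at most $2^{p+|S|-1}$ ways. Summing over the gaps gives, for $p\ge1$,
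\[
\sum_{|U|=p}|c_U|\,2^{p-1}e^{-\eta\min U}
\le\|x^S\|\Big(4C|w|\sum_{l\ge1}e^{-3bl/4}\Big)^p .
\]
For small $|w|$, summation over $p\ge1$ and over $p\ge2$ gives the first two bounds. The third follows from $DF=\lim_{w\to0}\Pi\Gamma F/w$.

(iii) The coefficient of $y(k)$ in $\Gamma e_t$ is $w$ times an average of $\partial_{k+1}\E x(t)$ over certain inputs. These differ from the input that defines $A'$ by at most $|w|$ at each time. By \eqref{der}, the coefficient differs from $wA'(t,k)$ by at most $Cw^2(t-k)e^{-b(t-k)}$. Multiplying by $e^{-\eta k}$ and summing over $k$ gives at most $Cw^2\|e_t\|$. The terms of higher degree are covered by (ii).
\end{proof}

\subsection*{Bounded Responses Must Decay}

Given a matrix $A_v$ for each neuron $v$, the linear response along a path is
\[
A_{vj}=w_{vj}\,A_{v_0}A_{v_1}\cdots A_{v_{n-1}},
\]
with $A_{vv}$ the identity. For a family of polynomials $F_j$ indexed by the descendants of $v$, put
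\[
\lev{F_j}{n}=\Big(\sum_{j\in L_n(v)}\|F_j\|^2\Big)^{1/2}.
\]

The next lemma is the central step. After $k$ synapses a perturbation has spread over about $k$ time steps. If it did not decay, it would contribute about $1/k$ to the fluctuations at a single time, and these contributions have an infinite sum. This is a non-stationary version of the heuristic in \cite{HGS,CS}. It is also related to the Mermin--Wagner argument \cite{MW} and to Datko's stability criterion \cite{Datko}.

\begin{lemma}\label{L3}
Given $\kappa,b,G,M>0$, there are an integer $\Lambda$, a number $\eta\in(0,b/4]$ and $\rho<1$ with the following property. Let $A_v(t,k)$ vanish for $k\ge t$ and satisfy $|A_v(t,k)|\le\kappa e^{-b(t-k)}$. Suppose that for some integer $t_0\ge0$
\begin{equation}\label{hyp}
\sum_{n=1}^{\Lambda}\ \sum_{j\in L_n(v)}|e_tA_{vj}|^2\le M\qquad\text{for all $v$ and all $t\ge t_0$.}
\end{equation}
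Then $\lev{fA_{vj}}{n}\le C_{M,t_0}\,\rho^n\|f\|$ for all $v$, $n$ and finitely supported $f$.
\end{lemma}

\begin{proof}
First let $t_0=0$. Put $h(l)=\kappa e^{-bl}$ for $l\ge1$, and $\kappa_1=\sum_{l\ge1}e^{bl/2}h(l)$. The $(t,u)$ entry of a product of $k$ of the matrices is bounded by the convolution power $h^{*k}(t-u)$. Choose an integer $d\ge1$ with $\kappa_1e^{-bd/4}\le1/(2G)$. Then
\[
\sum_{l>dk}e^{bl/4}h^{*k}(l)\le(2G)^{-k}.
\]
For $j\in L_k(v)$ with $k\ge1$, split $A_{vj}$ into a near part, with lags $t-u\le dk$, and a far part. The far part has operator norm at most $|w_{vj}|(2G)^{-k}$, both for $|\cdot|$ and for $\|\cdot\|$. The near part has at most $dk$ nonzero entries in each row and each column. The Cauchy--Schwarz inequality in each column gives
\[
\sum_{j\in L_k(v)}|fA_{vj}|^2\le2dk\sum_tf(t)^2\sum_{j\in L_k(v)}|e_tA_{vj}|^2+2\cdot4^{-k}|f|^2 .
\]
Divide by $k$ and sum over $k\le\Lambda$. By \eqref{hyp}, the result is at most $M'|f|^2$, where $M'=2dM+1$ does not depend on $\Lambda$.

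Now put $\beta_n=\sum_{j\in L_n(v)}|fA_{vj}|^2$. Applying the last bound at each $j\in L_n(v)$ to the vector $fA_{vj}$ yields
\begin{equation}\label{harm}
\sum_{k=1}^{\Lambda}\frac{\beta_{n+k}}{k}\le M'\beta_n\qquad(n\ge0).
\end{equation}
Since the harmonic series diverges, we can choose $\Lambda$ and then $q>1$ such that $\sum_{k\le\Lambda}q^{-k}/k\ge2M'$. Multiply \eqref{harm} by $q^n$ and sum over $n$. All sums are finite, because strict triangularity gives $\beta_n=0$ for large $n$. We obtain $2\sum_{n\ge\Lambda}q^n\beta_n\le\sum_{n\ge0}q^n\beta_n$, that is,
\[
\sum_{n\ge\Lambda}q^n\beta_n\le\sum_{n<\Lambda}q^n\beta_n .
\]
By \eqref{harm} with $n=0$, the right side is at most $C_M\beta_0$. Hence $\beta_n\le C_Mq^{-n}|f|^2$ for all $n$.

Choose $\eta\in(0,b/4]$ with $e^{\eta d}\le q^{1/4}$. For $j\in L_n(v)$, the near part of $e_tA_{vj}$ has norm at most $\|e_t\|e^{\eta dn}\sqrt{dn}\,|e_tA_{vj}|$. Thus
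\[
\lev{e_tA_{vj}}{n}\le\big(C_M\sqrt n\,q^{-n/4}+2^{-n}\big)\|e_t\| .
\]
The triangle inequality gives the claim for every $f$.

For $t_0>0$, set the columns $k<t_0$ of every $A_v$ to zero. By triangularity, the new matrices satisfy \eqref{hyp} for all $t$. Any chain $t>k_1>\dots>k_n\ge0$ has $k_i\ge t_0$ for $i\le n-t_0$. So in a product of $n$ original matrices, all but the last $t_0$ factors can be replaced by the new ones. The remaining factors cost at most $\max(1,G\kappa_1)^{t_0}$.
\end{proof}

\subsection*{Linearization in the Recurrent Network}

In a tree network, the spike trains of the children of a neuron are independent of each other and of that neuron's own randomness. From now on, $A_v$ and $D_v$ refer to the actual environment of $v$. For a child $c$ of $v$, let $\Gamma_c$ be the operator $\Gamma$ with weight $w_c$, in the environment of $v$ with the input from $c$ removed. Put $\Gamma_{vj}=\Gamma_{v_n}\cdots\Gamma_{v_1}$.

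Then $\E[F(x_v)\mid x_j]=(\Gamma_{vj}F)(x_j)$, and the polynomial $\Gamma_{vj}F$ does not depend on $I_j$. This gives the exact formula
\begin{equation}\label{resp}
\frac{\partial\,\E x_v(t)}{\partial I_j(k+1)}=(D_j\Gamma_{vj}e_t)(k).
\end{equation}

We also need a \emph{restarted} family $\tilde A_v,\tilde\Gamma_c$. It is defined in the same way, except that the receiving neuron $v$ starts from a fixed state $z_*$ while its inputs keep their actual law.

\begin{lemma}\label{L4}
There are $\delta_0,\eta>0$ and $\rho<1$, depending only on the neuron, $\sigma$ and $G$, such that in every tree network with $\delta\le\delta_0$
\begin{align}
\lev{fA_{vj}}{n}&\le C\rho^n\|f\|,\label{a}\\
\lev{\Gamma_{vj}F}{n}&\le C\rho^n\|F\|,\label{b}\\
\lev{\Gamma_{vj}f-fA_{vj}}{n}&\le C\delta\rho^n\|f\|\label{c}
\end{align}
for all $v$, $n$, polynomials $F$ and linear $f$. The same holds for the restarted family.
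\end{lemma}

\begin{proof}
Assume $\delta\le\delta_1$. With $f_k=fA_{vv_k}$ we have
\begin{equation}\label{tele}
\Gamma_{vj}f-fA_{vj}=\sum_{k=1}^n\Gamma_{v_kj}\big(\Gamma_{v_k}f_{k-1}-w_{v_k}f_{k-1}A_{v_{k-1}}\big).
\end{equation}
For either family and every $\eta\in[0,b/4]$, Lemma~\ref{L2} therefore gives the crude bound
\begin{equation}\label{crude}
\lev{\Gamma_{vj}f-fA_{vj}}{n}\le C_n\delta\|f\| .
\end{equation}

\emph{Proof of \eqref{a}.} A shift of $I_j(s)$ is a shift of a Gaussian variable, so $\partial\,\E x_v(t)/\partial I_j(s)=\sigma^{-1}\E[x_v(t)\xi_j(s)]$. The $\xi_j(s)$ are centered and orthonormal. Bessel's inequality gives the fluctuation--response bound (compare \cite{DS})
\begin{equation}\label{bessel}
\sum_{j,s}\Big(\frac{\partial\,\E x_v(t)}{\partial I_j(s)}\Big)^2\le\frac{\Var x_v(t)}{\sigma^2}\le\frac1{4\sigma^2}.
\end{equation}
Take $M=4G^2/\sigma^2$, and take $\Lambda$ from Lemma~\ref{L3}. Combine \eqref{resp} and \eqref{bessel} with \eqref{crude} at $\eta=0$, where $|f|\le\|f\|$. For small enough $\delta$ this gives
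\[
\sum_{n<\Lambda}\ \sum_{j\in L_n(v)}|e_tA_{vj}A_j|^2\le\frac1{2\sigma^2}+C\delta^2\le\frac1{\sigma^2}.
\]
For each child $c$ of $j$ we have $A_{vc}=w_cA_{vj}A_j$. So the sum in \eqref{hyp} is at most $G^2/\sigma^2$ for all $t$.

By Lemma~\ref{L2}(i), row $u$ of $\tilde A_v-A_v$ has absolute sum at most $Ce^{-bu/2}$. Exchange the factors of $A_{vj}$ one at a time, and use $\sum_uh^{*k}(t-u)e^{-bu/2}\le\kappa_1^ke^{-bt/2}$. This gives
\[
|e_t(\tilde A_{vj}-A_{vj})|\le C_n|w_{vj}|e^{-bt/2}\qquad(j\in L_n(v)).
\]
Hence both families satisfy \eqref{hyp}, with a $t_0$ that depends only on the neuron, $\sigma$ and $G$. Lemma~\ref{L3} yields \eqref{a} and fixes $\eta$.

\emph{Proof of \eqref{b}.} For each child $c$ of $v$, split $\Gamma_cF$ into $\Pi\Gamma_cF$ and a remainder. Their norms are at most $\kappa|w_c|\|F\|$ and $\kappa|w_c|\delta\|F\|$. Apply \eqref{a} and \eqref{crude} to the first part, and Lemma~\ref{L2}(ii) to the second. We get
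\[
\lev{\Gamma_{vj}F}{n}\le(C\rho^{n-1}+C_n\delta)\|F\| .
\]
Choose $n=n_1$, and then $\delta_0$, so that the bracket is at most $1/2$. The bound holds at every $v$, so it can be iterated over blocks of $n_1$ levels. This proves \eqref{b}, after increasing $\rho<1$.

\emph{Proof of \eqref{c}.} Insert \eqref{a}, \eqref{b} and Lemma~\ref{L2}(iii) into \eqref{tele}. The result is $Cn\delta\rho^{n-1}\|f\|$, and we increase $\rho<1$ once more.
\end{proof}

\section*{Results}

Throughout this section we fix a forgetful neuron, any $\sigma>0$ and any $G>0$. We assume \eqref{weights} with $\delta\le\delta_0$. The constants $\delta_0,\eta>0$ and $\rho<1$ come from Lemma~\ref{L4}, and we take $\delta_0$ small enough for that lemma to apply at noise level $\sigma/\sqrt2$ as well. No constant depends on the tree, the inputs, the initial states or the observation time. Weights of order $1/\sqrt K$ meet these conditions at every sufficiently large in-degree $K$.

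\subsection*{Stability at Every Coupling Strength}

\begin{theorem}\label{T1}
In every such tree network, for all $n\ge0$ and $1\le s\le t$,
\[
\sum_{j\in L_n(o)}\Big(\frac{\partial\,\E x_o(t)}{\partial I_j(s)}\Big)^2\le C\rho^{2n}e^{-2\eta(t-s)} .
\]
\end{theorem}

\begin{proof}
By \eqref{resp} and Lemma~\ref{L2}(ii), the derivative is at most $\kappa e^{\eta s}\|\Gamma_{oj}e_t\|$ in absolute value. Apply \eqref{b}, with $\|e_t\|=e^{-\eta t}$.
\end{proof}

The left side is the variance of the linear response to independent unit perturbations of the neurons at distance $n$. Randomly assigned preferred orientations produce perturbations of this kind.

\subsection*{Reproducibility of Firing Rates}

Theorem~\ref{T1} concerns averages over trials. A measured tuning curve is built from single-trial rates $\hat r=T^{-1}\sum_{t=1}^Tx_o(t)$, so we must also exclude slow or frozen fluctuations. Let $\mathcal F_s$ be the history of all states up to time $s$.

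\begin{theorem}\label{T2}
In every such tree network with deterministic external inputs,
\[
\Var\big(\E[x_o(t)\mid\mathcal F_s]\big)\le Ce^{-2\eta(t-s)}\qquad(0\le s\le t).
\]
Consequently $|\operatorname{Cov}(x_o(s),x_o(t))|\le Ce^{-\eta|t-s|}$, and $\Var\hat r\le C/T$.
\end{theorem}

\begin{proof}
Let $Y_v$ be the history, up to time $s$, of $v$ and its descendants, and put $Y=Y_o$. Histories of disjoint subtrees are independent. Relabel time so that $s=0$. Given $Y$, the future is a tree network with deterministic initial states. Let $\tilde\Gamma_c$ be its restarted operators. Each $\tilde\Gamma_c$ depends only on the $Y_{c'}$ of the siblings $c'\neq c$. Hence $\tilde\Gamma_{oj}$ is independent of $Y_j$.

For a deterministic polynomial $F$, the variable $\E[F(x_v)\mid Y]$ depends only on $Y_v$. Denote its variance by $\mathcal V_v(F)$. Let $\Psi$ be the same conditional expectation with $v$ restarted from $z_*$. By Lemma~\ref{L2}(i), the two differ by at most $B\|F\|$.

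Now $\Psi$ is a function of the independent histories $Y_c$ of the children of $v$. For each child it equals $\E[(\tilde\Gamma_cF)(x_c)\mid Y]$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} bounds the variance of a function of independent arguments by the sum of its expected variances in one argument at a time. Thus
\[
\mathcal V_v(F)^{1/2}\le B\|F\|+\Big(\sum_{c\in L_1(v)}\E\,\mathcal V_c(\tilde\Gamma_cF)\Big)^{1/2}.
\]
Put $u_n^2=\sum_{j\in L_n(o)}\E\,\mathcal V_j(\tilde\Gamma_{oj}e_t)$. Apply the last inequality at $j$ to $F=\tilde\Gamma_{oj}e_t$, which is independent of $Y_j$. The bound \eqref{b} holds for every value of $Y$. Together with Minkowski's inequality it gives
\[
u_n\le C\rho^ne^{-\eta t}+u_{n+1}.
\]
Each $\tilde\Gamma_c$ lowers the latest time in a polynomial, so $u_n=0$ for $n>t$. Hence $u_0\le Ce^{-\eta t}$, which is the first claim. The covariance bound follows by the Cauchy--Schwarz inequality, and summing it gives the bound on $\Var\hat r$.
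\end{proof}

\subsection*{Distribution of Orientation Selectivity}

For a stimulus of orientation $\theta$, let
\begin{equation}\label{stim}
I_j(t)=\bar I_j(t)+m\cos2(\theta-\theta_j),\qquad m>0 .
\end{equation}
The baseline $\bar I_j$ is deterministic. The preferred orientations $\theta_j$ are uniform on $[0,\pi)$, and independent of each other and of everything else. The tuning curve of the root is $r(\theta)=\E[\hat r(\theta)\mid(\theta_j)_j]$.

As in \cite{SR}, we measure selectivity with one trial at each of $n_\theta\ge3$ equally spaced orientations. The trials are independent given the $\theta_j$. The measured tuning vector is
\[
\Phi=\frac2{n_\theta}\sum_{k=1}^{n_\theta}\hat r(k\pi/n_\theta)\,e^{2\pi\mathrm ik/n_\theta}.
\]
Its length is the F2 component, and half its argument is the output preferred orientation.

The operating point of the linearization is the network in which the $\theta_j$ are averaged over. This is a tree network with independent random inputs, and its law does not depend on $\theta$. With its gain matrices, define
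\begin{equation}\label{chi}
\chi_j=\frac1T\sum_{t=1}^T\sum_k(A_{oj}A_j)(t,k),\qquad\nu^2=\frac12\sum_{j\ne o}\chi_j^2,\qquad\bar r=\E\,r(\theta).
\end{equation}
Let $\mathcal N$ be a complex variable whose real and imaginary parts are independent and standard normal. Let $\mathcal W_2$ be the quadratic Wasserstein distance between laws.

\begin{theorem}\label{T3}
In every such tree network with input \eqref{stim}, the following holds for all $m>0$ and $T\ge1$.
\begin{enumerate}
\item[(a)] We have $|\chi_o|+\nu\le C$, and for every $\theta$
\[
\Big\|r(\theta)-\bar r-m\sum_j\chi_j\cos2(\theta-\theta_j)\Big\|_{L^2}\le Cm(m+\delta).
\]
For each $p\ge1$, the harmonic $\int_0^\pi r(\theta)e^{2\mathrm ip\theta}d\theta$ has $L^2$ norm at most $C_pm^p$.
\item[(b)] The measured tuning vector satisfies
\begin{equation}\label{rice}
\mathcal W_2\Big(\frac{e^{-2\mathrm i\theta_o}\Phi}{m},\ \chi_o+\nu\mathcal N\Big)\le C\Big(\delta+m+\frac1{m\sqrt T}\Big).
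\end{equation}
\end{enumerate}
\end{theorem}

In particular, $|\Phi|/m$ is within the same distance of the Rice distribution. For $\nu>0$ its density is
\[
\frac{L}{\nu^2}\exp\Big(-\frac{L^2+\chi_o^2}{2\nu^2}\Big)\,\mathrm I_0\Big(\frac{L\chi_o}{\nu^2}\Big),\qquad L\ge0,
\]
where $\mathrm I_0$ is the modified Bessel function. The error vanishes whenever $\delta\to0$, $m\to0$ and $m^2T\to\infty$, at any relative rates.

\begin{proof}
\emph{Higher responses.} Let $R(y)$ be the mean of $\hat r$ for deterministic inputs $\bar I_j(t)+y_j$. It is a smooth function of finitely many $y_j$. We first show that, uniformly in $y$ and $T$,
\begin{equation}\label{high}
\sum_{j_1,\dots,j_p}\big(\partial_{j_1}\cdots\partial_{j_p}R(y)\big)^2\le C_p .
\end{equation}
Put $\sigma'=\sigma/\sqrt2$. Let $H(I)$ and $\bar H(I)$ be the values of $\E x_o(t)$ for a deterministic input $I$, at noise levels $\sigma'$ and $\sigma$ respectively. Then $\bar H(I)=\E H(I+\sigma'\xi')$ for an array $\xi'$ of independent standard normal variables. For bounded $\psi$, Bessel's inequality for the Hermite polynomials of degree $p-1$ states that
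\[
\big|\nabla^{p-1}\E\psi(I+\sigma'\xi')\big|^2\le(p-1)!\,(\sigma')^{-2(p-1)}\,\E\psi(I+\sigma'\xi')^2 .
\]
The left side is the sum of the squares of all partial derivatives of order $p-1$.

Take $\psi=\partial H/\partial I_{j_1}(s_1)$ and sum over $j_1$. Theorem~\ref{T1} at noise level $\sigma'$ holds for every input, with some rate $\eta'>0$. Hence
\[
\sum_{j_1,\dots,j_p}\Big(\frac{\partial^p\bar H}{\partial I_{j_1}(s_1)\cdots\partial I_{j_p}(s_p)}\Big)^2\le C_pe^{-2\eta'(t-s_1)} .
\]
By symmetry, $s_1$ on the right may be replaced by $\min_is_i$. The square roots of these bounds have a sum over $s_1,\dots,s_p\le t$ that is bounded independently of $t$. The triangle inequality and averaging over $t$ give \eqref{high}.

\emph{Linear tuning.} We have $r(\theta)=R(my)$ with $y_j=\cos2(\theta-\theta_j)$. These variables are independent, and their law does not depend on $\theta$. Wirtinger's inequality on the circle and the Efron--Stein inequality give $\Var\psi(y)\le\E|\nabla\psi(y)|^2$ for smooth $\psi$.

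Choose a polynomial $R_p$ of degree less than $p$ such that $R(my)-R_p(y)$ and all its derivatives of order less than $p$ have mean zero. Its coefficients are determined from the top degree downwards, and they do not depend on $\theta$. Applying the variance inequality $p$ times and using \eqref{high}, we find
\begin{equation}\label{poly}
\|r(\theta)-R_p(y)\|_{L^2}\le C_pm^p .
\end{equation}
As a function of $2\theta$, $R_p(y)$ is a trigonometric polynomial of degree less than $p$. This proves the bound on the harmonics.

For $p=2$ we have $R_2(y)=\bar r+m\sum_jc_jy_j$, with $c_j=\E(\partial_jR)(my)$. Formula \eqref{resp} at the operating point gives
\[
c_j-\chi_j=\frac1T\sum_{t=1}^T\sum_k\big(D_j(\Gamma_{oj}e_t-e_tA_{oj})\big)(k).
\]
Any vector $f$ supported on $[0,t]$ satisfies $\sum_k|f(k)|\le e^{\eta t}\|f\|$. So \eqref{c} and \eqref{a} give the first two of the bounds
\begin{equation}\label{coef}
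\sum_j(c_j-\chi_j)^2\le C\delta^2,\qquad\sum_j\chi_j^2\le C,\qquad\max_{j\ne o}|\chi_j|\le C\delta .
\end{equation}
For the third, let $c$ be the child of $o$ on the path to $j$. Write $e_tA_{oj}=(w_ce_tA_o)A_{cj}$ and apply \eqref{a} at $c$. Since the $y_j$ are independent and centered, \eqref{poly} and \eqref{coef} prove (a).

\emph{The distribution.} Theorem~\ref{T2}, applied conditionally on the $\theta_j$, gives $\|\hat r(\theta)-r(\theta)\|_{L^2}\le C/\sqrt T$. For $n_\theta\ge3$, the sum that defines $\Phi$ maps constants to zero and maps $\cos2(\theta-\theta_j)$ to $e^{2\mathrm i\theta_j}$. By (a), the variable $e^{-2\mathrm i\theta_o}\Phi/m$ therefore differs in $L^2$ by at most the right side of \eqref{rice} from
\[
\chi_o+\sum_{j\ne o}\chi_jX_j,\qquad X_j=e^{2\mathrm i(\theta_j-\theta_o)} .
\]
The $X_j$ are independent and uniform on the unit circle of $\mathbb R^2$. If $\nu=0$ we are done.

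Otherwise we use the following result \cite[Proposition 3.1]{LNP}. Let $X$ be a centered random vector with a Stein kernel $\tau$, meaning that $\E[X\cdot\nabla\varphi(X)]=\E\langle\tau(X),\nabla^2\varphi(X)\rangle$ for smooth test functions $\varphi$. Then the $\mathcal W_2$ distance of $X$ from a standard normal vector is at most $(\E\|\tau(X)-\mathrm{Id}\|_{\rm HS}^2)^{1/2}$.

Integrating the second angular derivative of $\varphi$ around the circle shows that $\tau_j=\mathrm{Id}-X_jX_j^{\top}$ is a Stein kernel for $X_j$. It has mean $\mathrm{Id}/2$, and $\|\tau_j-\mathrm{Id}/2\|_{\rm HS}^2=1/2$. By independence, $X=\nu^{-1}\sum_{j\ne o}\chi_jX_j$ has the Stein kernel $\nu^{-2}\E[\sum_{j\ne o}\chi_j^2\tau_j\mid X]$. Hence
\[
\mathcal W_2(\nu X,\nu\mathcal N)^2\le\frac1{2\nu^2}\sum_{j\ne o}\chi_j^4\le\max_{j\ne o}\chi_j^2\le C\delta^2 ,
\]
which proves (b).
\end{proof}

\subsection*{Erd\H{o}s--R\'enyi and Distance-Dependent Networks}

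Finally we consider networks of $N$ neurons with fixed in-degree, as in \cite{SR}. Every neuron has the same list of $K$ incoming weights, which satisfies \eqref{weights} with $\delta\le\delta_0$. Let $\gamma^2$ be the sum of their squares. The input is \eqref{stim} with a common baseline, and the initial states are independent with a common law.

Each neuron chooses its $K$ presynaptic partners independently of the other neurons. We assume that any given neuron is chosen with probability $O(1/N)$, uniformly. This covers uniform sampling from an excitatory and an inhibitory population. It also covers Gaussian distance profiles on a fixed torus, with any fixed widths for excitation and inhibition.

On the infinite tree with this list of weights, all neurons have the same gain matrix $A$ at the operating point. Put
\[
\zeta_n=\frac1T\sum_{t=1}^T\sum_kA^{n+1}(t,k).
\]

\begin{theorem}\label{T4}
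For these networks the following holds.
\begin{enumerate}
\item[(a)] As $N\to\infty$ with $K$, $m$ and $T$ fixed, the empirical distribution of $e^{-2\mathrm i\theta_i}\Phi_i/m$ over the neurons converges weakly in probability. The limit does not depend on the wiring rule. It satisfies \eqref{rice} with
\[
\chi_o=\zeta_0,\qquad\nu^2=\frac12\sum_{n\ge1}\gamma^{2n}\zeta_n^2 .
\]
\item[(b)] For all $n$, we have $\sup_t\sum_k|(\gamma A)^n(t,k)|\le C\rho^n$.
\item[(c)] Suppose in addition that the static gain $\sum_kA(t,k)$ has a limit $\zeta$ as $t\to\infty$. Then $\gamma|\zeta|\le\rho<1$, and as $T\to\infty$
\begin{equation}\label{final}
\chi_o\to\zeta,\qquad\nu^2\to\frac{\zeta^2}{2}\,\frac{\gamma^2\zeta^2}{1-\gamma^2\zeta^2}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Explore the presynaptic neighborhoods of two distinct neurons to depth $T$. This reveals a bounded number of choices. Each of them hits an already visited neuron with probability $O(1/N)$. With probability $1-O(1/N)$ the neighborhoods are therefore disjoint trees, and the two tuning vectors are independent copies of the one on the tree. So the empirical average of any bounded continuous function has a mean that converges to its value on the tree, and a variance that tends to zero. The parameters follow from $\chi_j=w_{oj}\zeta_n$ for $j\in L_n(o)$ and from $\sum_{j\in L_n(o)}w_{oj}^2=\gamma^{2n}$.

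(b) On this tree, \eqref{a} reads $\gamma^n\|e_tA^n\|\le C\rho^ne^{-\eta t}$. Now use $\sum_k|A^n(t,k)|\le e^{\eta t}\|e_tA^n\|$.

(c) Since $|A(t,k)|\le\kappa e^{-b(t-k)}$, induction on $n$ gives $\sum_kA^n(t,k)\to\zeta^n$. By (b), $(\gamma|\zeta|)^n\le C\rho^n$ for all $n$, so $\gamma|\zeta|\le\rho$. Also $\zeta_n\to\zeta^{n+1}$ as $T\to\infty$, and $\gamma^n|\zeta_n|\le C\rho^n$. Dominated convergence gives \eqref{final}.
\end{proof}

\section*{Discussion}

In locally tree-like networks of noisy, forgetful neurons with small synapses, the linear theory of weak orientation tuning needs no stability assumption. Spikes are bounded, and this bounds the total squared response of a neuron. A marginally stable network would exceed that bound. The gain therefore stays strictly below its critical value, whatever the coupling strength.

\subsection*{Operating Regime}

The product $\gamma|\zeta|$ is the usual estimate for the radius of the bulk spectrum of the linearized network. Sadeh and Rotter found that this bulk appeared unstable when weights were divided by the threshold, and stable when they were multiplied by the effective gain \cite{SR}. Theorem~\ref{T4} shows that, within our assumptions, the true gain always gives the second outcome. Together with Theorem~\ref{T2}, it rules out a transition at which the response to random input or the correlation time diverges. Within these assumptions, the instability proposed in \cite{Ostojic} is never reached. A pronounced crossover to slow fluctuations remains possible, since $\rho$ may be close to one. So does chaos of individual trajectories under frozen noise.

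Our bounds concern sums of squared responses. They do not control coherent perturbations of many neurons. Population oscillations may occur, and the theorems remain valid in their presence. A finite network observed beyond its tree-like horizon can also amplify finite-size fluctuations into the activity bumps reported in \cite{SR}. We make no claim about that regime.

\subsection*{Width of the Distribution}

Equation~\eqref{final} corrects the prediction of \cite{SR} in two ways. In the sparse limit, their variance is the first term $\gamma^2\zeta^4/2$ of our series, and longer paths multiply it by $1/(1-\gamma^2\zeta^2)$. In addition, the relevant gain is that of a neuron in the actual network noise, averaged over the tuned population. The geometric series is what a formal linear calculation suggests. The content of the theorems is that it always converges and that it describes the spiking network.

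Theorem~\ref{T3} also gives the joint law of the tuning amplitude and the shift of preferred orientation. By \eqref{poly}, the orientation-averaged tuning curve fluctuates only at order $m^2$. This accounts for the narrow distribution of F0 components that accompanies the broad distribution of F2 components in \cite{SR}.

\subsection*{Future Directions}

The constants in our proof are far too poor for numerical use. We do not claim that the networks simulated in \cite{SR}, with ten percent connectivity and trials of many seconds, satisfy our hypotheses. Reaching them would require control of loops and of the population modes. It would also be useful to treat continuous time, and LIF neurons with a fixed refractory period and no floor, for which \eqref{forget} fails.

Finally, Theorems~\ref{T1} and~\ref{T2} hold for arbitrary deterministic inputs, and hence also when connections are specific to preferred orientation. Independence of the preferred orientations enters only in the last two theorems. Replacing it by the correlations that emerge during development \cite{Ko} is a natural next problem.

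\end{document}
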